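# Learning without joint planning: near Bayes-optimal reinforcement learning in many-object worlds via descending prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A world of $n$ objects, each with $S$ states and $A$ actions, has $S^n$ states, and guarantees for learning in it usually presuppose a planner for the whole world. We remove that assumption when the objects evolve independently, share their unknown dynamics, stay still unless acted upon, and are never reset. Let $H=1/(1-\gamma)$ be the effective horizon. When one object is acted upon per step, our polynomial-time agent is, with high probability, $\epsilon$-optimal on all but
$$\tilde O\big(SAH^3/\epsilon^2+S^2AH^2/\epsilon\big)$$
steps, whatever the number of objects. The same bound holds against Bayes-optimal behavior, for every prior on the shared dynamics. If $m$ objects are acted upon at once under a known matroid constraint, the first term gains a factor $m$. That term is optimal, up to logarithms, for agents that are not told the prior. At an additional cost of $\tilde O(nH^2/\epsilon)$ steps, the result covers a single robot traveling between objects on a known map, where planning is NP-hard. The proof uses a substitutes condition on how objects compete for attention, which cannot be dropped unless NP = RP.

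## 1 Introduction

A reinforcement-learning agent in a large world faces two obstacles. It needs enough data to identify the dynamics, and enough computation to decide what to do about them. Structured models address the first obstacle by letting one observation speak for many states. The second is commonly delegated to a planner that is assumed to exist.

Asmuth and Littman (2011) take this route to *near Bayes-optimal* behavior, meaning behavior that is approximately Bayes-optimal on all but polynomially many steps. Their guarantee assumes that tree search plans accurately in the underlying Markov decision process (MDP). To show the value of structure, they introduce the **Factored-Object** prior, under which the world consists of identical, independent objects and each action is applied to one of them.

Their theorem gives no polynomial guarantee for that prior. Its count of discoveries ranges over the exponentially many joint states. Moreover, even with known dynamics, such a world is a *bandit superprocess*, for which index rules are suboptimal and no efficient, arbitrarily accurate planner is known.

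We will show that no planner for the joint world is needed. Our agent charges each object a price for attention, and asks only single-object questions: is this object worth continuing at this price, and if so, with which action? A refusal lowers the price. The agent's loss can be charged to future price drops and to errors in the single-object answers. Prices never rise, so the first of these has a bounded total over the agent's life.

For Factored-Object worlds, the resulting mistake bound does not depend on the number of objects, and its leading term is the cost of learning *one* object. The same argument handles multiple simultaneous plays, switching costs and travel.

## 2 Background

An *object* is an MDP $M=\langle S,A,T,R\rangle$ with random rewards in $[0,1]$ of mean $R(s,a)$. We also write $S$ and $A$ for the sizes of these sets, $Tf(s,a)$ for the expected value of $f$ at the next state, and $H=1/(1-\gamma)$ for a discount factor $\gamma\in(0,1)$.

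A *world* has $n$ objects governed by $M$, with arbitrary initial states. Objects of several kinds are covered by taking $M$ to be a disjoint union.

The agent's access to the objects is described by a known finite MDP, the *host*. It has states $x$, actions $b$, and rewards satisfying $|r_0(x,b)|\le mH$. Each pair $(x,b)$ *activates* a set $I(x,b)$ of at most $m$ objects. On each step the agent selects a host action and an action for every activated object. Those objects independently draw rewards and next states from $M$, all of which are observed. The other objects do not move, and the host moves independently of the objects. The step's reward is the sum of the host and object rewards. There are no resets.

Let $M$ be drawn from a prior $\phi$, and let $h_t$ be the history at time $t$. Given $h_t$, write $V^*_\phi(h_t)$ for the best attainable expected discounted return and $V_\phi(h_t)$ for that of the agent. Step $t$ is an *$\epsilon$-mistake* if
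$$V^*_\phi(h_t)-V_\phi(h_t)>\epsilon .$$
This is the criterion of Kolter and Ng (2009). When $\phi$ is a point mass, it is the PAC-MDP criterion (Kakade, 2003).

**Priced problems.** For a price $p\ge0$, consider one object that pays $p$ per step and may stop at any time. Its optimal values are
$$q_p(s,a)=R(s,a)-p+\gamma Te_p(s,a),\qquad e_p(s)=\max\{0,\max_a q_p(s,a)\}.$$
The function $e_p$ takes values in $[0,H]$, is nonincreasing in $p$, and vanishes for $p\ge1$.

For a price vector $\mathbf p$, the *priced host* has reward $r_0(x,b)+\sum_{i\in I(x,b)}p_i$ and no object states. We write $\Phi_{\mathbf p}$ for its optimal value function and call its optimal actions *$\mathbf p$-optimal*.

The host has the **substitutes property** if the following hold whenever $\mathbf p\in[0,1]^n$ and $b$ is $\mathbf p$-optimal at $x$.

- **(S1)** At every possible next host state, some $\mathbf p$-optimal action activates all of $I(x,b)$.
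- **(S2)** If the price of one object $i\in I(x,b)$ is lowered within $[0,1]$, then some action that is optimal at $x$ for the new prices activates all of $I(x,b)\setminus\{i\}$.

In words, an object need only be dropped when its own price falls. Condition (S2) is the gross-substitutes condition of Kelso and Crawford (1982). Here are four examples.

*One object per step.* The host has one state, no reward, and one action per object. This is the Factored-Object world. Condition (S1) holds for every one-state host, and (S2) holds whenever $m=1$.

*Matroids.* The host has one state, no reward, and one action per independent set of a rank-$m$ matroid, such as "any $m$ of the $n$ objects." An optimal set extends to a maximum-weight basis, which the greedy algorithm outputs under suitable tie-breaking. Moving $i$ later in the greedy order gives no other element a new predecessor. The rest of the basis is therefore still selected, which proves (S2).

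*Travel.* Each host action either activates nothing and moves a robot, possibly at random, or activates one object and leaves the host state unchanged. Both conditions are immediate.

*Switching costs.* The host state is the last object used. Using $j$ after $x$ costs $k(x,j)$, where $k(j,j)=0$ and $k$ obeys the triangle inequality. If $j$ is optimal at $x$, then
$$-k(x,j)+p_j+\gamma\Phi_{\mathbf p}(j)=\Phi_{\mathbf p}(x)\ge-k(x,j)+\Phi_{\mathbf p}(j).$$
Thus $j$ is also optimal at $j$, which proves (S1).

## 3 Related Work

Our agent draws on several lines of work.

**BEB** (Kolter & Ng, 2009) and **BOLT** (Araya-López et al., 2012) are near Bayes-optimal for Dirichlet priors, and solve an MDP over the full state space. **BFS3** (Asmuth & Littman, 2011) allows general priors under the planning assumption described above. Algorithms for **factored MDPs** (Kearns & Koller, 1999; Osband & Van Roy, 2014) need only polynomial experience, but also call a planner for the joint model.

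**Index policies** solve our problem when the dynamics are known, $A=1$, and one object is freely chosen per step (Gittins, 1979). They are not optimal in general with controlled objects (Whittle, 1980), multiple plays (Pandelis & Teneketzis, 1999) or switching costs (Banks & Sundaram, 1994). For a related undiscounted selection problem with MDP arms and matroid constraints, Chawla et al. (2025) obtain a $1-1/e$ approximation from known dynamics. Gast et al. (2022) study episodic learning of uncontrolled arms, where Gittins indices supply the planner.

**Prevailing charges** are the closest antecedent of our argument. The single-object stopping problem is Whittle's (1980), and a charge that falls whenever an arm would stop is the device in Weber's (1992) proof of the index theorem. Kleinberg et al. (2016) use descending prices to coordinate search. Our Lemma 1 is a standard Lagrangian bound. We use these tools where the index theorem fails, to bound the *total* failure over a lifetime. Weiss (1992) proved a turnpike result in a similar spirit for parallel-machine scheduling.

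**Variance-based analyses** identify $SAH^3/\epsilon^2$ as the leading mistake bound for a single MDP, with bounded branching (Lattimore & Hutter, 2012) or for small $\epsilon$ (Zhang, Zhou & Ji, 2021). We borrow the total-variance argument from this literature, and monotone variance bonuses from Zhang, Ji and Du (2021). Lee and Oh (2025) also use a fixed Bernstein parameter to obtain bonuses of order $1/N$.

To our knowledge, no earlier polynomial-time agent is PAC-MDP for general bandit superprocesses.

## 4 The Descending-Price Scheduler

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and let $\xi=1/\lceil64mH/\epsilon\rceil$. The **Descending-Price Scheduler**, or **DPS**, keeps a single-object table $Q_p(s,a)$ for each price $p\in\{0,\xi,\dots,1\}$. An object in state $s$ *refuses* price $p$ if $\max_aQ_p(s,a)<0$, and *accepts* it otherwise.

> **Algorithm 1: DPS**
>
> Start with all prices $p_i=1$. On each step, in host state $x$:
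>
> 1. Choose a $\mathbf p$-optimal action $b$ that activates every object activated on the previous step.
> 2. While some $i\in I(x,b)$ refuses $p_i$: lower $p_i$ by $\xi$, and replace $b$ by an optimal action for the new prices that activates all of $I(x,b)\setminus\{i\}$.
> 3. Take $b$, giving each activated object $i$ an action that maximizes $Q_{p_i}(s_i,\cdot)$.
> 4. Update the tables.

Lines 1 and 2 are possible by (S1) and (S2). Our tables always satisfy $Q_0\ge0$, so price zero is never refused. The loop therefore runs at most $n/\xi$ times in the agent's whole life.

The tables are learned from data pooled across objects and prices. Set
$$\theta=\xi/H,\qquad \delta'=\frac{\epsilon\delta}{40mH^2},\qquad \beta=34HL\,(S+1/\xi).$$
Let $N^*$ be the least power of two that is at least $\beta/\xi$. Here $L$ is the least positive integer for which
$$5SA\,(1+1/\xi)(N^*+1)^2e^{-L}\le\delta'. \tag{1}$$
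Since $N^*$ grows linearly with $L$, we have $L=O(\log(2mSAH^2/(\epsilon\delta)))$.

For each pair $(s,a)$, let $N$ be the largest member of $\{0,1,2,4,\dots,N^*\}$ not exceeding its number of observations. If $N\ge1$, form empirical estimates $\hat R,\hat T$ from the first $N$ observations, put $\ell=L/(\theta N)$, and define
$$\mathcal B_pu(s,a)=\hat R-p+\gamma\hat Tu+2\theta\operatorname{Var}_{\hat T}(\gamma u)+\theta+3\ell .$$

> **Algorithm 2: Table for price $p$** (run initially and whenever some $N$ changes)
>
> Start with $Q_p\equiv H$. Repeat until nothing changes:
>
> 1. Set $u_p(s)=\max\{0,\max_aQ_p(s,a)\}$ for all $s$.
> 2. For each pair with $N\ge1$, round $\mathcal B_pu_p(s,a)$ up to a multiple of $\xi$, and set $Q_p(s,a)$ to the smaller of this number and $H$.

For $g\in[0,H]^S$, the derivative of $\hat Tg+2\theta\operatorname{Var}_{\hat T}(g)$ with respect to $g(s')$ is
$$\hat T(s')\big[1+4\theta(g(s')-\hat Tg)\big]\ge0 .$$
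Thus $\mathcal B_p$ is monotone and the iterates decrease. They remain at least $-p$, so Algorithm 2 stops after $O(SAH/\xi)$ sweeps, and $Q_0\ge0$.

Each step of **DPS** therefore takes polynomially many arithmetic operations and solutions of the priced host. For a host given as a table, these solutions come from linear programming. For a matroid, they come from the greedy algorithm.

## 5 Near Bayes-optimal behavior

**DPS** never compares joint plans, and it can make poor decisions. We will see that it can do so only a limited number of times. Let $\kappa=m$ if the host has one state, and $\kappa=n$ otherwise.

### 5.1 Theorem statements

**Theorem 1.** *Suppose that the host has the substitutes property, and that $M$ is drawn from any prior $\phi$ over objects with $S$ states and $A$ actions. With probability at least $1-\delta$, the number of $\epsilon$-mistakes made by **DPS** is*
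$$O\!\left(\left[\frac{mSAH^3L^2}{\epsilon^2}+\frac{(S^2AL^2+\kappa)H^2}{\epsilon}\right]\log\frac2\delta\right).$$
*The agent is not given $\phi$. In particular, it is PAC-MDP with this bound for every fixed $M$.*

The second theorem isolates the cost of declining to plan jointly.

**Theorem 2.** *Suppose that the host has the substitutes property and that $M$ is known, with finitely many actions and a finite or countable state space. If Algorithm 1 uses the exact tables $Q_p=q_p$, then with probability at least $1-\delta$ it makes $O(\kappa H^2\epsilon^{-1}\log(2/\delta))$ $\epsilon$-mistakes.*

This bound does not involve the size of an object. For example, each object may itself be the belief-MDP of a separate learning problem, with an independent prior and discrete observations.

### 5.2 Proofs

First, we will bound the loss in the world by price drops and single-object errors. Second, we will turn such a bound into a count of mistakes. Third, we will control the errors of the learned tables.

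#### 5.2.1 From the world to one object

Fix $M$. Write $V^*(x,\mathbf s)$ for the world's optimal value function and $V_t$ for the agent's value at time $t$. The symbols $\mathbb E_t$ and $\Pr_t$ condition on $M$ and $h_t$. Let $\mathbf p_t$ and $I_t$ be the prices and activated set at line 3 of step $t$.

**Lemma 1.** *For every $\mathbf p\ge0$, we have $V^*(x,\mathbf s)\le\Phi_{\mathbf p}(x)+\sum_ie_{p_i}(s_i)$.*

*Proof.* Apply a Bellman backup to the right side, using any joint action with activated set $I$. Adding and subtracting the prices of $I$ gives
$$\Big[r_0(x,b)+\sum_{i\in I}p_i+\gamma\,\mathbb E\,\Phi_{\mathbf p}(x')\Big]+\sum_{i\in I}q_{p_i}(s_i,a_i)+\gamma\sum_{i\notin I}e_{p_i}(s_i).$$
Term by term, this is at most the original function. A bounded function that dominates its own backup dominates $V^*$. ∎

A *certificate* for the tables, with errors $\zeta\ge0$ and $w(s,a)\ge0$, is a family of functions $y_p:S\to[0,2H]$ such that:

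- **(C1)** $y_p\ge e_p$.
- **(C2)** $y_p(s)=0$ whenever $s$ refuses $p$.
- **(C3)** If $s$ accepts $p$ and $a$ is the chosen action, then
$$y_p(s)\le R(s,a)-p+\gamma Ty_p(s,a)+\zeta+w(s,a).$$

Certificates are used only in the analysis and may depend on $M$.

**Lemma 2.** *Let $\sigma$ be a stopping time. Suppose that at every time $t<\sigma$ the tables have a certificate with errors $\zeta$ and $w_t$, which changes only when the tables are recomputed. Define*
$$c_t=\Phi_{\mathbf p_t}(x_{t+1})-\Phi_{\mathbf p_{t+1}}(x_{t+1})+\sum_{i\in I_t}w_t(s_{t,i},a_{t,i})+2mH\cdot\mathbf 1[\text{tables recomputed after step }t].$$
*Then $c_t\ge0$, and for every $t$,*
$$V^*(x_t,\mathbf s_t)-V_t\le mH(\xi+\zeta)+\mathbb E_t\sum_{k\ge0}\gamma^kc_{t+k}+5mH^2\Pr\nolimits_t(\sigma<\infty). \tag{2}$$
*The differences of $\Phi$ contribute at most $\kappa H$ to $\sum_tc_t$.*

*Proof.* Prices only fall and $\Phi$ is monotone in them, so $c_t\ge0$. Lowering one price by $\xi$ lowers $\Phi$ by at most $\xi H$, so the differences of $\Phi$ total at most $nH$. For a one-state host they telescope, and total at most $\Phi_{\mathbf 1}-\Phi_{\mathbf 0}\le mH$.

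All returns lie in $[-mH^2,2mH^2]$, so (2) holds when $t\ge\sigma$. For $t<\sigma$, use the current certificate to define
$$U_t=\Phi_{\mathbf p_t}(x_t)+\sum_{i\in I_t}y_{p_{t,i}}(s_{t,i}).$$

Consider an object $i\notin I_t$. If it has never entered the activated set, its price is $1$. Otherwise, it last left that set immediately after refusing the price $p_{t,i}+\xi$, and it has not moved since. In either case $e_{p_{t,i}+\xi}(s_{t,i})=0$, using (C1) and (C2) in the second. Now apply Lemma 1 with every price raised by $\xi$. This raises $\Phi$ by at most $mH\xi$, so
$$V^*(x_t,\mathbf s_t)\le U_t+mH\xi. \tag{3}$$
The idle objects contribute nothing, however many there are.

Let $\tilde U_{t+1}$ be the expression for $U_t$ evaluated at the new states $x_{t+1},\mathbf s_{t+1}$, keeping the old prices, activated set and certificate. The host action is $\mathbf p_t$-optimal. When we add its Bellman equation to (C3) for each $i\in I_t$, the prices cancel. With $r_t$ the total reward of the step,
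$$U_t\le\mathbb E_t[r_t+\gamma\tilde U_{t+1}]+m\zeta+\sum_{i\in I_t}w_t(s_{t,i},a_{t,i}). \tag{4}$$

Suppose that $t+1<\sigma$ and the tables are not recomputed. By (C2), an object with a positive term in $\tilde U_{t+1}$ accepts its price. Algorithm 1 therefore keeps it activated at that price, and the same term appears in $U_{t+1}$. All other object terms in $U_{t+1}$ are nonnegative. If the tables are recomputed, the old object terms total at most $2mH$. In both cases,
$$\tilde U_{t+1}\le U_{t+1}+\Phi_{\mathbf p_t}(x_{t+1})-\Phi_{\mathbf p_{t+1}}(x_{t+1})+2mH\cdot\mathbf 1[\text{recomputed}].$$
If instead $t+1=\sigma$, we use the crude bound $\tilde U_{t+1}-V_{t+1}\le5mH^2$.

Put $X_t=U_t-V_t$ for $t<\sigma$, and $X_t=0$ afterwards. Subtracting $V_t=\mathbb E_t[r_t+\gamma V_{t+1}]$ from (4) gives
$$X_t\le m\zeta+\mathbb E_t\big[c_t+\gamma X_{t+1}+5mH^2\,\mathbf 1[\sigma=t+1]\big].$$
This also holds trivially for $t\ge\sigma$. Since $X_t$ is bounded, we may iterate it. Adding (3) proves (2). ∎

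#### 5.2.2 Counting mistakes

**Lemma 3.** *Suppose that $c_t\ge0$ and $\sum_tc_t\le C$ surely. Let $Y_t=\mathbb E[\sum_k\gamma^kc_{t+k}\mid h_t]$. With probability at least $1-\delta/2$, at most $\lceil8HC/\epsilon\rceil\lceil\log_2(2/\delta)\rceil$ steps have $Y_t>\epsilon/4$.*

*Proof.* For every $t$, we have $\mathbb E[\sum_{t'\ge t}Y_{t'}\mid h_t]\le HC$. From any history, the expected number of remaining steps with $Y_{t'}>\epsilon/4$ is thus at most $4HC/\epsilon$. By Markov's inequality, another $\lceil8HC/\epsilon\rceil$ such steps occur with probability at most $1/2$. Apply this at the start and at the end of each such block. ∎

*Proof of Theorem 2.* The functions $y_p=e_p$ are a certificate with zero errors. Apply Lemma 2 with $\sigma=\infty$, and Lemma 3 with $C=\kappa H$. Since $mH\xi\le\epsilon/64$, every mistake has $Y_t>\epsilon/4$. ∎

#### 5.2.3 A certificate for the learned tables

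Given $M$, draw in advance an independent sequence of outcomes for each pair $(s,a)$. Successive uses of the pair read successive entries, with ties broken by object number. This does not change the law of the process. Below, $R,T,\hat R,\hat T$ refer to one fixed pair.

**Lemma 4.** *With probability at least $1-\delta'$, the following hold for all pairs, all $N\in\{1,2,4,\dots,N^*\}$ and all grid prices $p$:*
$$|\hat R-R|\le\theta+\ell, \tag{5}$$
$$(\hat T-T)(\gamma e_p)\le\theta\operatorname{Var}_T(\gamma e_p)+\ell, \tag{6}$$
$$(T-\hat T)(\gamma e_p)\le2\theta\operatorname{Var}_{\hat T}(\gamma e_p)+2\ell. \tag{7}$$
*On the same event, with $K=SL/N$, every $g:S\to[0,H]$ satisfies*
$$(\hat T-T)g\le\frac{\operatorname{Var}_T(g)}{16H}+16HK,\qquad\operatorname{Var}_{\hat T}(g)\le2\operatorname{Var}_T(g)+H^2K. \tag{8}$$

*Proof.* Since $\theta+\ell\ge2\sqrt{L/N}$, Hoeffding's inequality gives (5) except with probability $2e^{-L}$.

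Let $Z=\gamma e_p(s')-\gamma Te_p$, with sample mean $\bar Z$. Then $|\theta Z|\le\xi\le1/64$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{\theta Z}\le e^{\theta^2\operatorname{Var}Z}$. A Chernoff bound gives (6) except with probability $e^{-L}$.

The inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ gives $\mathbb Ee^{-\theta Z-\theta^2Z^2}\le1$. Hence, except with probability $e^{-L}$,
$$-\bar Z\le\theta\big(\operatorname{Var}_{\hat T}(\gamma e_p)+\bar Z^2\big)+\ell .$$
Since $\theta\bar Z^2\le|\bar Z|/2$, this implies (7).

By the method of types, $\mathrm{KL}(\hat T\|T)\le K$ except with probability $(N+1)^Se^{-SL}\le(N^*+1)e^{-L}$. The variational formula for relative entropy then gives $\hat Tf\le\log Te^f+K$ for all $f$ at once. Taking $f=(g-Tg)/(16H)$ proves the first part of (8). Taking $f=(g-Tg)^2/H^2$, and using $e^z\le1+2z$ on $[0,1]$, proves the second.

A union bound and (1) finish the proof. ∎

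**Lemma 5.** *Suppose that (5)–(8) hold for the samples currently in use. Then the tables have a certificate with $\zeta=31\xi$ and*
$$w(s,a)=\begin{cases}\min\{3H,\beta/N\}&\text{if }N<N^*,\\0&\text{if }N=N^*,\end{cases}$$
*where $\beta/0=\infty$.*

*Proof.* Fix $p$ and drop it from the subscripts. By (5) and (7), $\mathcal Be\ge q$. Also $H\ge q$. Monotonicity of $\mathcal B$ then shows by induction that every iterate of Algorithm 2 has $Q\ge q$. Hence $D=u-e$ takes values in $[0,H]$. Define
$$f=12\theta u^2+\frac{D^2}{4H},\qquad y=u+f.$$
Then $e\le y\le2H$, which includes (C1). At a refusing state $u=e=0$, which gives (C2).

For (C3), let $s$ accept with action $a$, so that $u(s)=Q(s,a)$. Condition (C3) always holds with error $2H+1\le3H$. Since $\beta/N^*\le\xi$, it remains to prove it with error $30\xi+\beta/N$ when $N\ge1$.

Let $d=u(s)-(R-p+\gamma Tu)$, and write $v_g=\operatorname{Var}_T(\gamma g)$. The fixed-point equation of Algorithm 2 and (5) give
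$$d\le\xi+2\theta+4\ell+(\hat T-T)(\gamma e)+(\hat T-T)(\gamma D)+2\theta\operatorname{Var}_{\hat T}(\gamma u).$$
Apply (6), (8) and $v_e\le2v_u+2v_D$. Since $\theta H=\xi\le1/64$,
$$d\le\bar d:=3\xi+5\ell+17HK+6\theta v_u+\frac{v_D}{8H}. \tag{9}$$

We next replace the variances by terms that telescope. Write $\Delta g=\gamma Tg-g(s)$. If $g$ takes values in $[0,H]$ and $\gamma Tg\ge g(s)-c$ for some $c\ge0$, then
$$v_g=\gamma^2T(g^2)-(\gamma Tg)^2\le\Delta(g^2)+2Hc. \tag{10}$$
The hypothesis holds for both $u$ and $D$, because
$$\gamma Tu=u(s)-R+p-d\ge u(s)-(1+\bar d),$$
$$\gamma TD=u(s)-q(s,a)-d\ge D(s)-\bar d .$$
Substituting (10) into (9) yields
$$\bar d\le15\xi+5\ell+17HK+\big(12\xi+\tfrac14\big)\bar d+\tfrac12\Delta f .$$
As $12\xi+\frac14\le\frac12$, we conclude that
$$d\le30\xi+10\ell+34HK+\Delta f\le30\xi+\beta/N+\Delta f .$$
Rearranged, this says $y(s)\le R-p+\gamma Ty+30\xi+\beta/N$. ∎

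#### 5.2.4 Proof of Theorem 1

Let $\sigma$ be the first time at which the samples in use violate one of (5)–(8). Lemma 4 gives $\Pr(\sigma<\infty)\le\delta'$ for every $M$, and Lemma 5 supplies certificates before $\sigma$. Define $w_t$ by the formula of Lemma 5 at all times, including those after $\sigma$.

We first bound $\sum_tc_t$. Let $J=1+\log_2N^*=O(L)$. Each pair passes through at most $J$ values of $N$ below $N^*$. At each value it is used at most $N+m$ times, which contributes at most $\beta+3mH$ to the sum of the $w_t$. The tables are recomputed at most $SAJ$ times. Therefore, surely,
$$\sum_tc_t\le C:=\kappa H+SAJ(\beta+5mH)=O\!\left(\kappa H+SAHL^2\Big(S+\frac{mH}{\epsilon}\Big)\right).$$

Now draw $M$ from $\phi$. Knowing $M$ cannot reduce the optimal value, so
$$V^*_\phi(h_t)\le\mathbb E[V^*(x_t,\mathbf s_t)\mid h_t],\qquad V_\phi(h_t)=\mathbb E[V_t\mid h_t].$$
Average (2) over the posterior. Since $mH(\xi+\zeta)=32mH\xi\le\epsilon/2$,
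$$V^*_\phi(h_t)-V_\phi(h_t)\le\frac\epsilon2+Y_t+5mH^2\Pr(\sigma<\infty\mid h_t).$$

The last conditional probability is a nonnegative martingale with mean at most $\delta'$. By Doob's maximal inequality, the last term ever exceeds $\epsilon/4$ with probability at most $20mH^2\delta'/\epsilon=\delta/2$. Outside that event, every mistake has $Y_t>\epsilon/4$. Lemma 3 completes the proof. ∎

## 6 Hard Domains

We use three families of domains to locate the limits of Theorem 1.

### 6.1 The leading term is necessary

The first family adapts the construction of Lattimore and Hutter (2012) to $m$ simultaneous objects.

**Theorem 3.** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $\epsilon\le2^{-12}H$. Let $n=m$, and let the host have one state and one action, which activates every object. For every agent that is not told $M$, some fixed $M$ forces $\Omega(mSAH^3/\epsilon^2)$ PAC-MDP $\epsilon$-mistakes with probability at least $2^{-10}$.*

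This host has the substitutes property. So, as a worst-case bound over one-state hosts for agents not told the prior, Theorem 1 is optimal up to logarithms when $\epsilon\le\min\{2^{-12}H,\,mH/S\}$ and $\delta<2^{-10}$.

*Proof.* An object has states $+$ and $-$, and $k=S-2$ choice states. All objects start at $-$. The reward is $1$ at $+$ and $0$ elsewhere. From $\pm$, the object moves to a uniform choice state with probability $1/H$, and otherwise stays. From choice state $j$, action $a$ leads to $+$ with probability $\frac12+\alpha\mathbf 1[a=a_j]$, and otherwise to $-$. Draw the actions $a_j$ independently and uniformly, and set
$$\alpha=\frac{256\epsilon}{mH}\le\frac1{16},\qquad\tau=\left\lfloor\frac{kAH}{128\alpha^2m}\right\rfloor=\left\lfloor\frac{mkAH^3}{2^{23}\epsilon^2}\right\rfloor\ge2\lceil H\rceil .$$

The optimal values of $+$ and $-$ differ by $1/(1-\gamma^2)$, so a wrong choice costs between $\alpha H/4$ and $\alpha H$. The loss $V^*-V_t$ is the expected discounted sum of these costs.

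The schedule of visits to choice states is independent of the agent and of the $a_j$. At any time $t\ge1$, an object is at a choice state with probability between $1/(2H)$ and $1/H$. The upper bound also holds conditionally on any earlier history. Hence the loss never exceeds $2\alpha mH=512\epsilon$.

Condition on the schedule, and let $n_j$ count the visits to $j$ before time $\tau$. Compare with the model in which no action is favored at $j$. Each use of $a_j$ at $j$ contributes at most $4\alpha^2$ to the relative entropy. By Pinsker's inequality, averaged over $a_j$, any given choice at $j$ is correct with probability at most $1/A+\sqrt{2\alpha^2n_j/A}$.

Given one particular visit to $j$, any other object–time pair is at $j$ with probability at most $2/(kH)$, by Bayes' rule and the bounds above. The conditional mean of $n_j$ is thus at most $1+2m\tau/(kH)$. By Jensen's inequality and the choice of $\tau$, each choice before time $\tau$ is wrong with probability at least $1/4$.

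A cost incurred at time $t\ge H$ enters the losses at times $0,\dots,t$ with total weight at least $H/2$. The expected losses before time $\tau$ therefore sum to at least
$$\frac\tau2\cdot\frac m{2H}\cdot\frac14\cdot\frac{\alpha H}4\cdot\frac H2=2\epsilon\tau .$$
Each loss is at most $512\epsilon$, so the expected fraction of mistakes among these steps is at least $2^{-9}$. That fraction is then at least $2^{-10}$ with probability at least $2^{-10}$. The same must hold for some fixed choice of the $a_j$. ∎

### 6.2 Planning remains hard

Theorem 1 covers worlds that have no accurate polynomial-time planner unless P = NP. The following reduction is folklore.

Place an object at each of the $n$ vertices of a graph. Each object pays $1$ on its first use and nothing afterwards. The robot spends one step crossing an edge or using the object at its vertex. Let $H=4n$.

The $j$th reward, counting from zero, cannot arrive before time $2j$. All $n$ rewards arrive at these times exactly when the robot follows a Hamiltonian path from its start. If there is no such path, the optimal value falls short by at least $\gamma^{2n}(1-\gamma)\ge1/(8n)$. Estimating it to within $1/(20n)$ is therefore NP-hard. At that same accuracy, **DPS** runs in polynomial time and makes polynomially many mistakes.

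### 6.3 The substitutes property cannot be dropped

One might suspect that the difficulty always wears off when idle objects stay still. It does not.

**Theorem 4.** *Consider worlds with an explicitly given one-state host, $m=3$, and known deterministic two-state objects. Unless NP = RP, no agent with polynomial time per step makes only polynomially many $\frac18$-mistakes, with probability at least $\frac12$, in all such worlds. Here "polynomial" refers to $H$ and the size of the world's description.*

*Proof.* Max-Cut is NP-hard on cubic graphs (Alimonti & Kann, 2000). Given such a graph with $k$ vertices, make each edge an object that alternates between *uncut* and *cut* when used. It starts uncut, pays $1$ when it becomes cut, and pays $0$ otherwise. For each vertex, one host action activates the three incident edges and has reward $-3/2$. One further action does nothing and has reward $0$. Let $H=6k^2$.

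The cut edges always form a cut of the graph. Let $g_t$ be its size and $g^*\le3k/2$ the maximum size. The reward at step $t$ is $(g_{t+1}-g_t)/2$, so the return from time $t$ is
$$\tfrac12(G_t-g_t),\qquad\text{where }G_t=(1-\gamma)\sum_{j\ge0}\gamma^jg_{t+j+1}.$$
A maximum cut can be reached within $k$ steps and then kept. This achieves $G_t\ge\gamma^kg^*\ge g^*-1/4$.

If step $t$ is not a $\frac18$-mistake, it follows that $\mathbb E_t[g^*-G_t]\le1/2$. Failing to reach a maximum cut in the next $2H$ steps forces $g^*-G_t\ge1-e^{-2}$. This failure therefore has conditional probability below $0.6$.

Let $B$ be the agent's mistake bound. With probability at least $1/2$, one of its first $B+1$ steps is not a mistake. Conditioning on the first such step shows that a simulation of $B+1+2H$ steps finds a maximum cut with probability at least $0.2$. Hence NP = RP. ∎

## 7 Concluding Remarks

Sharing one model among many objects was known to save data. We have shown that, in the worlds considered here, it can do so without an exponential planning cost. For the Factored-Object prior, near Bayes-optimal behavior is attainable in polynomial time, with no planning assumption and with a mistake bound that is the same for one object as for any number.

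The guarantee has limits. Like any mistake bound, it permits costly early decisions, and it does not promise near-optimal return from the initial state. The host must be known, idle objects must stay still, and object states may not affect the host. Resets would force prices back up, so the result does not apply to repeated trials. We have not shown that the $S^2A$ term is necessary, or that the substitutes property is the weakest condition that suffices.

Finally, near Bayes-optimality asks less than accurate planning does. A planner must be right at every state it is given. An agent need only be right at almost all the times it acts, and Section 6.2 shows that this can be tractable when planning is NP-hard.
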